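# Multiple Support Recovery: Short Tasks and No Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Collections of small regression tasks often fall into a few groups, each relying on its own features. We ask how many tasks are needed to find these feature sets when the group labels are hidden and no task is long enough to be solved alone. Each task consists of $m$ Gaussian measurements of a $d$-dimensional vector supported on one of $\ell$ disjoint sets of size $k>m$. The best known bound is $\tilde O(k^4\ell^4/m^4)$ tasks, with no matching lower bound. We show that the optimal number is of order $k^3\ell^2\log(k\ell)/m^4+k^2\ell^2\log(d)/m^2$ for $m\le\sqrt k$, and of order $k^2\ell\log(d)/m^2$ for $m\gtrsim\sqrt{k\log\ell}$. Between these regimes, we determine the exact exponent of $\ell$. We also give a polynomial-time algorithm that is optimal for every fixed $\ell$. Finally, we show that for fixed $\ell$, allowing the supports to overlap changes the rate to $(k/m)^{2\lfloor\log_2\ell\rfloor+2}$, up to logarithmic factors.

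## 1 Introduction

Many datasets are large only because they pool a great number of small ones. A service with millions of users, for example, may hold only a handful of observations on each. Such data cannot determine any single user's model, but it can reveal which features the models depend on. When the population is heterogeneous, different groups depend on different features, and we are rarely told who belongs to which group.

Ramesh et al. (2022) formalize this as *multiple support recovery*. Every task is a sparse regression problem with its own coefficients, and its support is one of $\ell$ unknown sets of size $k$. A task has only $m<k$ observations, so its coefficients could not be determined even with a known support. They show that $\tilde O(k^4\ell^4/m^4)$ tasks suffice to recover the supports. Whether this quartic rate is necessary has remained open.

Two things make the question difficult. A short task says almost nothing about its label, so the learner has to group the features without being able to group the tasks. A sharp lower bound, in turn, must compare two mixtures. Comparing them component by component amounts to revealing the labels, which removes the very cost we want to measure.

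We determine the optimal number of tasks up to constants for $m\le\sqrt k$ and for $m\gtrsim\sqrt{k\log\ell}$ (Theorem 3.1). In the first regime the quartic rate is loose by a factor $k\ell^2$, up to logarithms. In the second, hiding the labels costs only a constant factor. The upper bounds come from an estimator, *Scan-MSR*, that locates each support approximately and then corrects it one feature at a time. The lower bounds use a cancellation between mixture components. Between the two regimes, the dependence on $\ell$ falls from quadratic to linear, and we compute its exponent (Theorem 3.2).

We then give a polynomial-time estimator, *Spec-MSR*, which also improves on the quartic rate and is optimal for every fixed $\ell$ (Theorem 4.1 and Corollary 4.2). Theorem 5.1 treats overlapping supports, and Section 6 reviews related work.

## 2 Problem Statement

There are $\ell$ unknown sets $S_1,\dots,S_\ell\subset[d]$ of size $k$, which are pairwise disjoint until Section 5. We write $U$ for their union. The learner observes $n$ independent tasks. For each task, a label $g$ is drawn uniformly from $[\ell]$. The vector $\beta\in\mathbb R^d$ has i.i.d. entries with law $\nu$ on $S_g$ and vanishes elsewhere. The learner sees only
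$$X\in\mathbb R^{m\times d}\qquad\text{and}\qquad y=X\beta+\sigma\varepsilon,$$
where $X$ and $\varepsilon$ have independent standard Gaussian entries, drawn anew for each task. The learner knows $k$ and $\ell$, but not $\nu$ or $\sigma$.

**Assumption 2.1.** The law $\nu$ has no atom at zero, has second moment $1$, and has sub-Gaussian norm at most a fixed $K\ge2$. The noise satisfies $\sigma^2\le k$. Moreover, $\ell\ge2$, $d\ge2k\ell$, $4\le m\le k/2$, and $k\ge C_0\log\ell$ for a sufficiently large constant $C_0$.

This assumption is in force throughout. The *sample complexity* $n^\star$ is the least $n$ for which some estimator returns the unordered family $\{S_1,\dots,S_\ell\}$ with probability at least $0.9$, for every family and every admissible $(\nu,\sigma)$. Constants $c,C$, and those hidden by $\asymp$, depend only on $K$ unless indicated otherwise. All our lower bounds already hold for $\nu=\mathcal N(0,1)$ and $\sigma=0$.

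## 3 Recovering Disjoint Supports

From any block $(X,y)$ of at least two rows of a task, we compute
$$z=\frac{X^\top y}{\|y\|},\qquad w_j=z_j^2-1,\qquad Q_T=\sum_{j\in T}z_j^2 .$$
The statistic $w_j$ is a normalized version of the squared correlation used by Ramesh et al. (2021). It has mean zero if $\beta_j=0$ and positive mean otherwise. We write $w'$ and $Q'_T$ for the same statistics computed from a second, disjoint block of the same task.

Scan-MSR is specified by a score on candidate sets of size $k$ and a weight function $\varphi$.

1. **Scan.** Compute the score of every candidate.
2. **Select.** Keep the best remaining candidate, and discard all candidates that share more than $k/2$ features with it. Repeat until $\ell$ sets $T_1,\dots,T_\ell$ are kept.
3. **Refine.** On fresh tasks, estimate $\mathbb E[\varphi(Q_{T_g})\,w'_j]$ for every $g$ and $j$. For each $g$, return the $k$ features with the largest estimates.

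All expectations are estimated by the median of means. For short tasks, we first find $U$ from the means of the $w_j$ and work inside it. The score of $T$ then estimates $\mathbb E[(Q_T-k)(Q'_T-k)]$, and $\varphi(Q)=Q-k$. For long tasks, the score is the sum of the $\lfloor n/(2\ell)\rfloor$ largest values of $Q_T$ across tasks, and $\varphi$ is a threshold function.

### 3.1 Sample Complexity Bounds

**Theorem 3.1 (Sample complexity).** *There is a constant $C_1$ such that the following rates hold and are attained by Scan-MSR.*

*(a) If $m\le\sqrt k$, then*
$$n^\star\asymp\underbrace{\frac{k^3\ell^2}{m^4}\log(k\ell)}_{\text{splitting the union}}+\underbrace{\frac{k^2\ell^2}{m^2}\log d}_{\text{finding the union}} .$$

*(b) If $m\ge C_1\sqrt{k\log\ell}$, then*
$$n^\star\asymp\frac{k^2\ell}{m^2}\log d .$$

*The lower bound in (b) holds for all $m\le k/2$, even if the labels are revealed.*

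Appendices B and C contain the proof. We sketch here where the first term in (a) comes from. For two features of the same support, $w_iw'_j$ has mean of order $m^2/(k^2\ell)$. Testing one pair therefore takes about $k^4\ell^2/m^4$ tasks. Testing a feature against a whole approximate support uses $k$ pairs at once and saves a factor $k$.

For the converse, we exchange one feature between two supports. Each of the two components changes by about $m/k$, but the changes cancel to first order in the mixture. The remainder is smaller by the distance between the components, which is about $m/\sqrt k$. Since each component has weight $1/\ell$, the divergence per task is of order $\ell^{-2}(m/k)^2(m^2/k)$.

**Comparison with Prior Work.** Ramesh et al. (2022) estimate the union and then cluster it spectrally, using $\tilde O(k^4\ell^4/m^4)$ tasks. Their guarantee covers sub-Gaussian designs, whereas ours concerns Gaussian designs. The only earlier lower bound we know is the one inherited from the single-support problem (Ramesh et al., 2021), which corresponds to revealed labels. Theorem 3.1 shows that neither bound is tight for short tasks, and that the revealed-label rate is attainable for long ones.

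### 3.2 The Transition

The two regimes are separated by a factor of order $\sqrt{\log\ell}$ in $m$. Across this narrow range, the sample complexity drops by a factor of about $\ell$. To describe the drop, define
$$\mathcal E(r)=\max_{0\le\theta\le1}\{\theta-r\theta(1+\theta)\}=\begin{cases}1-2r,&0<r\le1/3,\\ (1-r)^2/(4r),&1/3\le r\le1,\\ 0,&r\ge1.\end{cases}$$

**Theorem 3.2 (Transition exponent).** *Consider the noiseless model $\sigma=0$. Suppose that $\ell\to\infty$, $k/\log\ell\to\infty$, $d\ge k^2$, and $m^2/(4k\log\ell)\to r\in(0,\infty)$. Then*
$$n^\star=k\,\ell^{\,1+\mathcal E(r)+o(1)}\log d .$$

The proof is in Appendix D. In particular, the polynomial cost of hiding the labels disappears exactly at $m=2\sqrt{k\log\ell}$. Below this point, our estimator relies on the rare tasks in which $Q_T$ is unusually large.

## 4 Polynomial-Time Recovery

Scan-MSR examines exponentially many candidates. Spec-MSR replaces this search by an eigendecomposition. Let
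$$n_0=\Big\lceil C_2\Big(\frac{k^3\ell^3}{m^4}+\frac{k^2\ell^2}{m^2}\Big)\Big\rceil$$
for a large constant $C_2$. Each step below uses fresh tasks, and $w,w'$ come from the two halves of a task.

1. **Union.** Keep the $k\ell$ features with the largest estimates of $\mathbb Ew_j$, and restrict all vectors to them.
2. **Projection.** Average $ww'^\top$ over $n_0\lceil\log(k\ell)\rceil$ tasks. Let $\hat\Pi$ project onto the top $\ell$ eigenvectors of the symmetric part of this average.
3. **Comparison.** On each of $\lceil C\log(k\ell)\rceil$ batches of $n_0$ tasks, compute the average $\hat M$ of $ww'^\top$ and the distances $\|\hat\Pi\hat M(e_i-e_j)\|$. Group each feature $i$ with the $k-1$ other features of smallest median distance to it.

The overall plan, union first and spectral clustering second, is that of Ramesh et al. (2022). Projecting independent data onto an estimated eigenspace is an idea of McSherry (2001).

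**Theorem 4.1 (Guarantee for Spec-MSR).** *Spec-MSR runs in polynomial time and recovers all supports with probability at least $0.9$ from*
$$n\le C\Big(\frac{k^3\ell^3}{m^4}\log(k\ell)+\frac{k^2\ell^2}{m^2}\log d\Big)$$
*tasks.*

Appendix E gives the proof. For $m\le\sqrt{k\ell}$, this improves the quartic rate by a factor $k\ell$, up to logarithms. Combining it with Theorem 3.1(a) for $m\le\sqrt k$, and with the revealed-label lower bound for $m>\sqrt k$, gives the following.

**Corollary 4.2 (Fixed number of supports).** *For fixed $\ell$ and all $4\le m\le k/2$,*
$$n^\star\asymp\frac{k^3}{m^4}\log k+\frac{k^2}{m^2}\log d,$$
*with constants depending on $\ell$. This rate is attained in polynomial time.*

## 5 Overlapping Supports

We now let $S_1,\dots,S_\ell$ be any distinct sets of size $k$, and write $n^\star_{\rm ov}$ for the sample complexity. Two families can then agree on how often each pair of features occurs together. The learner must look at larger sets of features, and each additional feature costs a factor $(k/m)^2$.

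**Theorem 5.1 (Overlapping supports).** *Fix $\ell\ge2$ and let $q=\lfloor\log_2\ell\rfloor+1$. For $k\ge k_0(\ell)$ and $2q\le m\le k/2$,*
$$c_\ell\Big[\Big(\frac km\Big)^{2q}+\frac{k^2}{m^2}\log d\Big]\ \le\ n^\star_{\rm ov}\ \le\ C_\ell\Big[\Big(\frac km\Big)^{2q}\log k+\frac{k^2}{m^2}\log d\Big].$$

See Appendix F. The quartic dependence on $k/m$ is thus correct for two or three supports that may overlap. For four or more, no estimator attains it.

## 6 Related Work

Recovering one support shared by all tasks is a classical use of the Group Lasso (Lounici et al., 2011; Obozinski et al., 2011). Ramesh et al. (2021) find the optimal number of tasks when each has fewer measurements than the sparsity. Wang and Honorio (2021) also consider short tasks, with coefficients that fluctuate around a common sparse mean. In our model the coefficients may have mean zero. Table 1 summarizes the bounds for several supports.

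| | regime | tasks | matching lower bound | polynomial time |
|---|---|---|---|---|
| Ramesh et al. (2022) | $m<k$ | $k^4\ell^4/m^4$ | no | yes |
| Spec-MSR | $m\le k/2$ | $k^3\ell^3/m^4+k^2\ell^2/m^2$ | for fixed $\ell$ | yes |
| Scan-MSR | $m\le\sqrt k$ | $k^3\ell^2/m^4$ | yes | no |
| Scan-MSR | $m\gtrsim\sqrt{k\log\ell}$ | $k^2\ell/m^2$ | yes | no |

*Table 1: Bounds for disjoint supports, without logarithmic factors.*

Kong et al. (2020) learn mixtures of regressions from short tasks. There, all tasks in a group share one coefficient vector, while here they share only a support. Gandikota et al. (2021) and Pal and Mazumdar (2022) recover the supports of finitely many fixed vectors from co-occurrence counts of order about $\log_2\ell$. The upper bound in Theorem 5.1 uses the same principle, whose combinatorial core is due to Frankl and Pach (1983).

Splitting the union resembles clustering in high dimension, where a fourth power of the separation also appears (Ndaoud, 2022). Even et al. (2024) give evidence of a computational gap in that problem when there are many clusters. Our score for long tasks is a submatrix scan in the sense of Butucea and Ingster (2013). The lower bound in Theorem 3.2 adapts the channel resolvability argument of Hayashi (2006).

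## 7 Conclusion

We determined the number of tasks needed for multiple support recovery under Gaussian designs. The rate is tight up to constants for short and for long tasks, and its exponent is tight across the transition. For a fixed number of disjoint supports, a spectral method attains it.

We do not know whether a polynomial-time estimator can match the optimal dependence on a growing $\ell$. It also remains to treat non-Gaussian designs and to close the $\log k$ gap in Theorem 5.1.

---

## A Properties of the Task Statistics

Since $k\ge C_0\log2$, we may take $k$ larger than any fixed constant. In the first two lemmas we condition on the label $g$ and consider a block of $h$ rows, with $2\le h\le m$. Put
$$u=\frac{\beta}{\sqrt{\|\beta\|^2+\sigma^2}},\qquad s=\frac k{k+\sigma^2}\in[\tfrac12,1].$$
For $T\subset[d]$, write $\rho=\|u_T\|$ and $\omega=|T\cap S_g|/k$.

We use the following fact (Vershynin, 2018, Theorem 3.1.1). If $x\in\mathbb R^N$ has independent entries with second moment $1$ and sub-Gaussian norm at most $K$, then $\|\,\|x\|-\sqrt N\,\|_{\psi_2}\le C$.

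**Lemma A.1 (Distribution).** *There is a variable $R\ge0$, independent of $\beta$ and with $R^2\sim\chi^2_h$, such that $z\mid(\beta,R)\sim\mathcal N(Ru,\,I-uu^\top)$. Moreover:*

1. *$\|\rho-\sqrt{s\omega}\|_{\psi_2}\le C/\sqrt k$ and $\|\rho R-\sqrt{s\omega h}\|_{\psi_2}\le C$.*
2. *If $|T|=k$, then $Q_T=V+Y^2$ with $Y=\rho R+\sqrt{1-\rho^2}\,\xi$. Here $V\sim\chi^2_{k-1}$, $\xi\sim\mathcal N(0,1)$, and $V,\xi,R,\beta$ are independent.*
3. *For $|\theta|\le c$, we have $\mathbb E\exp(|\theta|\,|Y^2-s\omega h|)\le2e^{C\theta^2h}$. The same bound holds given $\beta$, with $\rho^2$ in place of $s\omega$.*

*Proof.* Let $\tilde X=[X,\varepsilon]$ and $\tilde u=(\beta,\sigma)/\|(\beta,\sigma)\|$. Given $\beta$, the vector $\tilde X\tilde u$ is standard Gaussian, is a positive multiple of $y$, and is independent of $\tilde X(I-\tilde u\tilde u^\top)$. Let $R=\|\tilde X\tilde u\|$. Then $\tilde X^\top y/\|y\|$ has conditional law $\mathcal N(R\tilde u,I-\tilde u\tilde u^\top)$. Its first $d$ coordinates form $z$. Decomposing $z_T$ along $u_T$ and its orthogonal complement gives (2).

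Since $\rho\le1$ and $x\mapsto\sqrt{x^2+\sigma^2}$ is 1-Lipschitz,
$$\sqrt{k+\sigma^2}\,\big|\rho-\sqrt{s\omega}\big|\le\big|\|\beta_T\|-\sqrt{\omega k}\big|+\big|\|\beta\|-\sqrt k\big| .$$
This gives the first bound in (1). The second follows from $|\rho R-\sqrt{s\omega h}|\le|R-\sqrt h|+\sqrt h\,|\rho-\sqrt{s\omega}|$.

Consequently $W=Y-\sqrt{s\omega h}$ has $\|W\|_{\psi_2}\le K'$ for a constant $K'$. For $|\theta|\le1/(2K'^2)$,
$$|\theta|\,|Y^2-s\omega h|\le|\theta|(2\sqrt h|W|+W^2)\le2K'^2\theta^2h+W^2/K'^2 ,$$
which proves (3). Given $\beta$, apply the same argument to $W=Y-\rho\sqrt h$. ∎

For $\alpha\in\mathbb R^d$, define
$$\Psi(\alpha)=\mathbb E[\langle\alpha,w\rangle^2\mid\beta],\qquad\|\alpha\|_g^2=\|\alpha\|^2+(m/k)^2\|\alpha_{S_g}\|_1^2 .$$

**Lemma A.2 (Moments).** *For fixed integers $p,q\ge1$:*

1. *$\mathbb E[w_j\mid\beta]=(h-1)u_j^2$ and $\|u_j^2\|_{L^p}\le C_p/k$.*
2. *$\|\Psi(\alpha)\|_{L^p}\le C_p\|\alpha\|_g^2$.*
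3. *For distinct $j_1,\dots,j_q\in S_g$, the number $\mu_q=\mathbb E[u_{j_1}^2\cdots u_{j_q}^2]$ does not depend on the indices. If $k\ge k_0(q)$, then $\mu_q\ge c_qk^{-q}$. In particular, $\mu_1\ge1/(4k)$.*

*Proof.* We have $\mathbb E[w_j\mid\beta,R]=(R^2-1)u_j^2$. Together with Lemma A.1(1) for $T=\{j\}$, this gives (1).

Given $(\beta,R)$, the Gaussian quadratic form $\langle\alpha,w\rangle$ has variance at most $2\|\alpha\|^2+4R^2\sum_j\alpha_j^2u_j^2$. Hence
$$\Psi(\alpha)\le2\|\alpha\|^2+4h\sum_j\alpha_j^2u_j^2+(h^2+1)\Big(\sum_j\alpha_ju_j^2\Big)^2,$$
and (2) follows from (1) and Minkowski's inequality.

For (3), Lemma A.1(1) gives $\mathbb E\|u\|\ge1/2$, so $\mathbb E(\sum_ju_j^2)^q\ge4^{-q}$. In the expansion of this power, terms with a repeated index contribute at most $C_q/k$. The remaining terms number at most $k^q$ and are equal by exchangeability. ∎

Disjoint blocks are independent given $\beta$. By Cauchy–Schwarz,
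$$\mathbb E\big[\langle\alpha,w\rangle^2\langle\alpha',w'\rangle^2\mid g\big]\le C\|\alpha\|_g^2\,\|\alpha'\|_g^2 .\tag{A.1}$$
Unless stated otherwise, both blocks have $h=\lfloor m/2\rfloor$ rows, so that $h-1\ge m/5$. For disjoint supports, Lemma A.2 shows that on the coordinates in $U$,
$$M:=\mathbb E[ww'^\top]=a\sum_g\mathbf 1_{S_g}\mathbf 1_{S_g}^\top+bI,\qquad a=\frac{(h-1)^2\mu_2}{\ell}\ge\frac{cm^2}{k^2\ell},\qquad0\le b\le Ca .\tag{A.2}$$

**Lemma A.3 (Median of means).** *Consider at most $N$ statistics of a task, where $N\ge2$, each with variance at most $v$. From $C(1+v/\epsilon^2)\log N$ tasks, all their means can be estimated within $\epsilon$ with probability at least $0.99$. The estimator depends only on $N$.*

*Proof.* Split the tasks into $\lceil C'\log N\rceil$ equal batches and take the median of the batch means. By Chebyshev's inequality, a batch mean is within $\epsilon$ with probability at least $3/4$. Apply Hoeffding's inequality and a union bound. ∎

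**Lemma A.4 (Finding the union).** *With $Ck^2\ell^2m^{-2}\log d$ tasks, the $k\ell$ features with the largest estimates of $\mathbb Ew_j$ contain $U$ with probability at least $0.99$. This also holds for overlapping supports.*

*Proof.* By Lemma A.2, $\mathbb Ew_j\ge cm/(k\ell)$ on $U$, $\mathbb Ew_j=0$ outside $U$, and $\mathbb Ew_j^2\le C$. Apply Lemma A.3. ∎

## B Analysis of Scan-MSR (Proof of Theorem 3.1, Upper Bounds)

Fix $\eta\in(0,0.1]$. A set $T$ of size $k$ is *near* $S_g$ if $|T\cap S_g|\ge(1-\eta)k$. It is *far* if it is near no support. In this appendix, $\eta=0.1$.

**Lemma B.1 (Selection).** *Suppose every support is a candidate and scores strictly higher than every far candidate. Then, after relabeling, $T_g$ is near $S_g$ for every $g$.*

*Proof.* As long as some support remains a candidate, the selected set is near some $S_g$. It shares at least $0.8k$ features with every set near $S_g$, so all such sets are discarded. It shares at most $0.1k$ features with every other support, so none of those is discarded. Each of the $\ell$ steps therefore handles a new support. ∎

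**Lemma B.2 (Deviations).** *Let $h^2\ge Ck$ and condition on all labels. For a set $T$ of size $k$ and a set $\mathcal I$ of tasks,*
$$\mathbb P\Big(\Big|\sum_{i\in\mathcal I}(Q_{T,i}-k-s\omega_ih)\Big|\ge\frac{|\mathcal I|h}{100}\Big)\le2e^{-c|\mathcal I|h^2/k},$$
*where $\omega_i$ is the value of $\omega$ for task $i$.*

*Proof.* By Lemma A.1(2, 3) and the moment generating function of $V$, each summand has moment generating function at most $e^{C(1+\theta^2k)}$ for $|\theta|\le c$. Apply Chernoff's bound with $\theta=\pm c'h/k$ for a small constant $c'$. ∎

**Proof of the upper bound in (a).** We find $U$ by Lemma A.4 and work inside it.

*Scan.* By (A.2), the statistic $(Q_T-k)(Q'_T-k)=\langle\mathbf 1_T,w\rangle\langle\mathbf 1_T,w'\rangle$ has mean
$$a\sum_g|T\cap S_g|^2+bk .$$
This equals $ak^2+bk$ for a support and is at most $0.9ak^2+bk$ for a far set. Since $\|\mathbf 1_T\|_g^2\le k+m^2\le2k$, the variance is at most $Ck^2$ by (A.1). There are at most $(e\ell)^k$ candidates. By Lemma A.3 with $\epsilon=ak^2/30$, the hypothesis of Lemma B.1 holds after $Ck^3\ell^2m^{-4}\log(e\ell)$ tasks.

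*Refinement.* For $j\in S_{g'}$, the statistic $\langle\mathbf 1_{T_g},w\rangle w'_j$ has mean $a|T_g\cap S_{g'}|+b\mathbf 1\{j\in T_g\}$ and variance at most $Ck$. The means for $j\in S_g$ exceed all others by at least $0.8ak-b\ge ak/2$. Apply Lemma A.3 with $N=k\ell^2$ and $\epsilon=ak/5$. This takes $Ck^3\ell^2m^{-4}\log(k\ell)$ tasks. The three stages fail with total probability at most $0.03$. ∎

**Proof of the upper bound in (b).** *Scan.* Use all $m$ rows of $n\ge Ck^2\ell m^{-2}\log d$ tasks, and put $n_1=\lfloor n/(2\ell)\rfloor$. With probability at least $1-\ell e^{-n/(8\ell)}\ge0.99$, every label occurs at least $n_1$ times.

There are at most $d^k(4e\ell)^{n_1}$ pairs $(T,\mathcal I)$ with $|\mathcal I|=n_1$. When $C$ and $C_1$ are large, the logarithm of this number is at most half the exponent $cn_1m^2/k$ in Lemma B.2. Hence, with probability at least $0.99$, no pair deviates by $n_1m/100$.

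On these events, each support scores at least $n_1(k+sm-m/100)$. Each far set scores at most $n_1(k+0.9sm+m/100)$. Since $s\ge1/2$, Lemma B.1 applies.

*Refinement.* Take $h=\lfloor m/2\rfloor$ and $\varphi(Q)=\mathbf 1\{Q\ge k+h/4\}$. For $T_g$, we have $s\omega\ge0.45$ under label $g$ and $s\omega\le0.1$ under any other label. By Lemma B.2 for one task, under every label, $\varphi(Q_{T_g})$ differs from the indicator of label $g$ with probability at most $\delta=2e^{-ch^2/k}$. By increasing $C_1$, we can make $\delta$ smaller than any fixed negative power of $\ell$.

The mean of $\varphi(Q_{T_g})w'_j$ is $(h-1)\mathbb E[\varphi(Q_{T_g})u_j^2]$. By Lemma A.2 and Cauchy–Schwarz, it is
$$\ge\frac{h-1}{k\ell}\Big(\frac14-C\sqrt\delta\Big)\ \text{ for }j\in S_g,\qquad\le\frac{h-1}{k\ell}\,C\sqrt\delta\ \text{ for }j\notin S_g .$$
The gap is thus at least $cm/(k\ell)$. The second moment is $\mathbb E[\varphi(Q_{T_g})\Psi(e_j)]\le C(1/\ell+\sqrt\delta)\le C/\ell$. By Lemma A.3, $Ck^2\ell m^{-2}\log d$ tasks suffice. ∎

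## C Divergence Between Mixtures (Proof of Theorem 3.1, Lower Bounds)

Take $\nu=\mathcal N(0,1)$ and $\sigma=0$, and divide $y$ by $\sqrt k$. Let $X_j$ be the $j$-th column of $X$, let $G_S=k^{-1}\sum_{j\in S}X_jX_j^\top$, and let $p_G$ be the density of $\mathcal N(0,G)$. Given $X$, the response has density
$$P_X=\frac1\ell\sum_gp_{G_{S_g}} .$$

We use Fano's inequality in the following form. Suppose that each of $N\ge4$ families gives a one-task law with KL divergence at most $\kappa$ from a common reference law. Then $n^\star\ge c\log(N)/\kappa$.

We also need a Gaussian integral. Let $G_*^{-1/2}GG_*^{-1/2}$ have eigenvalues $1+\lambda_i$ with $|\lambda_i|\le1/4$. For $0\le\theta\le2$,
$$\log\mathbb E_{p_G}\Big(\frac{p_G}{p_{G_*}}\Big)^\theta=-\frac12\sum_i\big[\theta\log(1+\lambda_i)+\log(1-\theta\lambda_i)\big]=\sum_i\Big[\frac{\theta(1+\theta)}4\lambda_i^2+O(|\lambda_i|^3)\Big].\tag{C.1}$$

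**Lemma C.1 (Finite differences).** *Let $G(t)=G_0+\sum_{i\le q}t_iH_i$, with all matrices symmetric. Suppose that $G_*$ and all $G(t)$ with $t\in\{0,1\}^q$ have spectrum in $[0.9,1.1]$. Put $\Delta=\sum_{t\in\{0,1\}^q}(-1)^{|t|}p_{G(t)}$. Then*
$$\int\frac{\Delta^2}{p_{G_*}}\le C_q\prod_{i\le q}\|H_i\|_F^2\cdot\exp\Big(C\max_{t\in\{0,1\}^q}\|G(t)-G_*\|_F^2\Big).$$

*Proof.* Up to sign, $\Delta=\int_{[0,1]^q}\partial_{t_1}\cdots\partial_{t_q}p_{G(t)}\,dt$. Fix $t\in[0,1]^q$ and write $G=G(t)$. This matrix is a convex combination of the matrices at the vertices of the cube.

The heat equation gives $\partial_{t_i}p_G=\frac12\langle H_i,\nabla_y^2\rangle p_G$. Therefore $f=\partial_{t_1}\cdots\partial_{t_q}p_G/p_G$ is a Hermite polynomial of degree $2q$ in $G^{-1/2}y$, with coefficient tensor $2^{-q}\bigotimes_iG^{-1/2}H_iG^{-1/2}$. Its $L^2(p_G)$ norm is at most $\sqrt{(2q)!}$ times the Frobenius norm of this tensor. Gaussian hypercontractivity then gives $\|f\|_{L^4(p_G)}\le C_q\prod_i\|H_i\|_F$. By Cauchy–Schwarz,
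$$\int\frac{(fp_G)^2}{p_{G_*}}\le\|f\|_{L^4(p_G)}^2\Big(\mathbb E_{p_G}(p_G/p_{G_*})^2\Big)^{1/2}.$$
Here $|\lambda_i|\le2/9$, so (C.1) bounds the last factor by $\exp(C\|G-G_*\|_F^2)$. Jensen's inequality in $t$ completes the proof. ∎

**Lemma C.2 (Rare designs).** *For the mixtures $P_X,P'_X$ of any two families and any event $\mathcal B$ determined by $X$,*
$$\mathbb E\big[\mathrm{KL}(P'_X\|P_X)\mathbf 1_{\mathcal B}\big]\le Cm^2\,\mathbb P(\mathcal B)^{1/2}.$$
*The same bound holds for $\mathrm{KL}(p_{G_S}\|p_{(1-2/k)I})$ when $|S|=k$.*

*Proof.* Adding the reverse divergence shows that $\mathrm{KL}(p_G\|p_{G'})\le\operatorname{tr}G\operatorname{tr}G'^{-1}+\operatorname{tr}G'\operatorname{tr}G^{-1}$. The diagonal entries of $G_S$ have law $\chi^2_k/k$, and those of $G_S^{-1}$ have law $k/\chi^2_{k-m+1}$. Each trace therefore has $L^4$ norm at most $Cm$. Apply joint convexity of KL and Cauchy–Schwarz. ∎

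When comparing two families, call $X$ *regular* if $G_S$ has spectrum in $[0.9,1.1]$ for every support $S$ in either family. The singular values of an $m\times k$ Gaussian matrix lie within $\sqrt m+x$ of $\sqrt k$ with probability at least $1-2e^{-x^2/2}$. So there is a constant $c_1>0$ such that, for $m\le c_1k$, irregular designs have probability at most $4\ell e^{-ck}$. By Lemma C.2, they contribute at most
$$Cm^2\sqrt\ell\,e^{-ck/2}\tag{C.2}$$
to the divergence between the one-task laws.

**Proof of the lower bounds.** Fix a disjoint family as the reference, and fix $i\in S_1$. A *replacement* substitutes some $j\notin U$ for $i$. There are at least $d/2$ replacements. An *exchange* swaps $i$ with some $j\in U\setminus S_1$. There are $k(\ell-1)$ exchanges. All these families are distinct.

*Revealed labels.* Consider a replacement that turns $G=G_{S_1}$ into $G'$. The two log-determinants have the same expectation, so
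$$2\,\mathbb E\,\mathrm{KL}(p_{G'}\|p_G)=\frac1k\mathbb E\big[X_j^\top G^{-1}X_j-X_i^\top G^{-1}X_i\big]=\frac m{k-m-1}-\frac mk\le\frac{Cm^2}{k^2}.$$
The first term uses the mean of an inverse Wishart matrix, and the second uses symmetry among the columns in $S_1$. Only label $1$ is affected, so $\kappa\le Cm^2/(k^2\ell)$. Fano's inequality gives the bound in (b) for all $m\le k/2$.

*Hidden labels, $m\le\sqrt k$.* For a replacement, $P'_X-P_X=\pm\Delta/\ell$, where $\Delta$ is as in Lemma C.1 with
$$q=1,\qquad G_0=G_{S_1},\qquad H_1=(X_jX_j^\top-X_iX_i^\top)/k .$$
For an exchange with $j\in S_{g'}$, the same holds with $q=2$ and $H_2=G_{S_{g'}\setminus\{j\}}-G_{S_1\setminus\{i\}}$. Indeed, the vertices $(0,0)$ and $(1,1)$ give the old supports, and the other two vertices give the new ones. In both cases, convexity of $1/x$ yields
$$\mathrm{KL}(P'_X\|P_X)\le\int\frac{(P'_X-P_X)^2}{P_X}\le\frac1{\ell^2}\cdot\frac1\ell\sum_g\int\frac{\Delta^2}{p_{G_{S_g}}}.$$

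Fix $g$ and apply Lemma C.1 with $G_*=G_{S_g}$ for regular $X$. Let $\Gamma$ be the largest value of $\|G-I\|_{\rm op}$ among the at most five matrices involved, and set $\Gamma=0$ for irregular $X$. The singular value bound gives $\Gamma\le3(\sqrt m+\zeta)/\sqrt k$ for some $\zeta\ge0$ with $\mathbb P(\zeta>x)\le10e^{-x^2/2}$.

For regular $X$, both $\|H_2\|_F^2$ and $\max_t\|G(t)-G_*\|_F^2$ are at most $4m\Gamma^2$. Since $m^2\le k$ and $m/k\le k^{-1/2}$ is small,
$$\|m\Gamma^2\|_{L^3}\le\frac{Cm^2}k,\qquad\|e^{Cm\Gamma^2}\|_{L^3}\le C',\qquad\big\|\|H_1\|_F^2\big\|_{L^3}\le\frac{Cm^2}{k^2}.$$
The contribution (C.2) is at most $k^{-3}\ell^{-2}$, because $k\ge C_0\log\ell$. By Hölder's inequality,
$$\kappa\le\frac{Cm^2}{k^2\ell^2}\ \text{ for replacements},\qquad\kappa\le\frac{Cm^4}{k^3\ell^2}\ \text{ for exchanges}.$$
Fano's inequality gives the two terms in (a). ∎

## D Transition Analysis (Proof of Theorem 3.2)

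Write $L=\log\ell$. The hypotheses give $s=1$, $m=o(k)$ and $m^2/k\to\infty$. Constants in this appendix may depend on $r$.

### D.1 Lower Bound

We keep the model and notation of Appendix C. The number of disjoint families is
$$\frac{d!}{(d-k\ell)!\,(k!)^\ell\,\ell!}\ge\Big(\frac d{ek}\Big)^{k\ell}\ell^{-\ell},$$
and its logarithm is at least $ck\ell\log d$. As the reference law, let $X$ and $y$ be independent with their true marginals. The marginal density $\bar p$ of $y$ is the same for all families. By Fano's inequality, it suffices to show that $\kappa\le\ell^{-\mathcal E(r)+o(1)}$.

By symmetry, condition on label $1$, and write $G=G_{S_1}$. The matrices $G_{S_g}$ with $g\ge2$ are independent of $(G,y)$, and $\mathbb E\,p_{G_{S_g}}=\bar p$ pointwise. Jensen's inequality over these matrices gives
$$\kappa=\mathbb E\log\frac{\sum_gp_{G_{S_g}}(y)}{\ell\,\bar p(y)}\le\mathbb E\log\Big(1+\frac{p_G(y)}{\ell\,\bar p(y)}\Big).$$

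Next, $\bar p=\mathbb E\,p_{\tau I}$ with $\tau\sim\chi^2_k/k$. We have $\mathbb E\log\tau\le0$ and $\mathbb E\tau^{-1}=k/(k-2)$. With $G_*=(1-2/k)I$, it follows that
$$\bar p\ge\exp(\mathbb E\log p_{\tau I})\ge(1-2/k)^{m/2}p_{G_*}\ge p_{G_*}/2 .$$

Fix a small $\epsilon>0$. Let $\mathcal G$ be the event that $\|G-I\|_{\rm op}\le\epsilon$ and $\|G-I\|_F\le(1+\epsilon)m/\sqrt k$. We claim that $\mathbb P(\mathcal G^c)\le3e^{-c_\epsilon k}$.

The operator norm is controlled by the singular value bound. For the Frobenius norm, cap the singular values of $X_{S_1}$ at $2\sqrt k$ before computing $\|G-I\|_F$. By Mirsky's inequality, the result is a $4/\sqrt k$-Lipschitz function of $X_{S_1}$. It equals $\|G-I\|_F$ when $\|G-I\|_{\rm op}\le\epsilon$. Its mean is at most $(\mathbb E\|G-I\|_F^2)^{1/2}=\sqrt{m(m+1)/k}$. Gaussian concentration and $m^2\ge k$ prove the claim.

On $\mathcal G$, use $\log(1+x)\le x^\theta/\theta$ for a fixed $\theta\in(0,1]$. By (C.1), the contribution to $\kappa$ is at most
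$$\frac2\theta\,\ell^{-\theta}\exp\Big(\Big[\frac{\theta(1+\theta)}4+O(\epsilon)\Big]\frac{m^2}k\Big)=\ell^{-\theta+r\theta(1+\theta)+O(\epsilon)+o(1)} .$$
On $\mathcal G^c$, use $\mathbb E_{p_G}\log(1+p_G/p_{G_*})\le2+\mathrm{KL}(p_G\|p_{G_*})$ and Lemma C.2. The contribution is at most $Cm^2e^{-c_\epsilon k/2}$, which is smaller than every fixed power of $1/\ell$. Letting $\epsilon\to0$ and optimizing over $\theta$ proves the lower bound. ∎

### D.2 Upper Bound

Fix $\eta\in(0,0.1]$. We compute $Q_T$ from $h=\lfloor(1-\eta)m\rfloor$ rows and $w'$ from the remaining rows. Put
$$\gamma=(1-\eta)\sqrt r,\qquad\gamma'=(1-\eta)\gamma,\qquad t=\begin{cases}2\gamma,&\gamma^2\le1/3,\\(1+\gamma^2)/(2\gamma),&1/3\le\gamma^2\le1,\\\gamma,&\gamma^2\ge1.\end{cases}$$
Then $t\ge\gamma$, and substitution in each case shows that
$$\max\{2+2(t-\gamma)^2-t^2,\ 1+(t-\gamma)^2\}=1+\mathcal E(\gamma^2).\tag{D.1}$$

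Let $Z=(Q_T-k)/(2\sqrt{kL})$. We run Scan-MSR on all sets of size $k$ with
$$\varphi(Q_T)=\min\{1,\ e^{2tL(Z-t)}\},$$
and score $T$ by an estimate of $\mathbb E\varphi(Q_T)$. Let $F(\omega)$ be the mean of $\varphi(Q_T)$ given a label $g$ with $|T\cap S_g|=\omega k$.

**Lemma D.1 (Tail exponent).** *Condition on the label, and let $f(\beta)\ge0$ satisfy $\mathbb Ef^2\le C$. Then, uniformly in $\omega$,*
$$\mathbb E[\varphi(Q_T)f]\le\ell^{-(t-\gamma\omega)^2+o(1)}.$$
*If also $\mathbb Ef\ge c$, then this holds with equality.*

*Proof.* Apply Lemma A.1(2, 3) given $\beta$, with $\theta=\tau\sqrt{L/k}$ for a fixed $\tau\in\mathbb R$. We have $\theta\to0$, $\theta^2h=o(L)$ and $\theta h=2\tau\gamma L+o(L)$. Also $\log\mathbb Ee^{\theta(V-k)}=\tau^2L+o(L)$. For any variable $A$, the quantity $\mathbb Ee^A$ lies between $1/\mathbb Ee^{|A|}$ and $\mathbb Ee^{|A|}$. Taking $A=\theta(Y^2-\rho^2h)$, we obtain
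$$\mathbb E[e^{2\tau LZ}\mid\beta]=\ell^{\tau^2+2\tau\gamma\rho^2+o(1)},$$
uniformly in $\rho$.

For every $\tau\in[0,t]$, we have $\mathbf 1\{Z>t\}\le\varphi(Q_T)\le e^{2\tau L(Z-t)}$. The choice $\tau=t-\gamma\rho^2$ gives the upper bound in
$$\mathbb E[\varphi(Q_T)\mid\beta]=\ell^{-(t-\gamma\rho^2)^2+o(1)} .$$
For the lower bound, consider a sequence along which $\rho\to\rho_0$. By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), $Z$ satisfies a large deviation principle with speed $L$ and rate function $x\mapsto(x-\gamma\rho_0^2)^2$. Apply it to the open set $(t,\infty)$. Compactness of $[0,1]$ gives uniformity in $\rho$.

Finally, by Lemma A.1(1), $|\rho-\sqrt\omega|\le(L/k)^{1/4}$ except with probability $2e^{-c\sqrt{kL}}$. This probability is smaller than every fixed power of $1/\ell$. By Cauchy–Schwarz, the exceptional event is negligible in both $\mathbb Ef$ and $\mathbb E[\varphi(Q_T)f]$. ∎

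A far set may meet many supports in a few features each. The next lemma shows that these small contributions cannot add up to the contribution of one full support.

**Lemma D.2 (Partial overlaps).** *Uniformly over $\omega\le1-\eta$,*
$$F(\omega)-F(0)\le\omega\,\ell^{-(t-\gamma')^2+o(1)} .$$

*Proof.* For $\omega\ge0.1$, this follows from Lemma D.1. The case $\omega=0$ is trivial, so let $1/k\le\omega\le0.1$.

The function $\log\varphi$ is concave, with slopes in $[0,\theta]$ for $\theta=t\sqrt{L/k}$. In the notation of Lemma A.1(2),
$$Q_T\le V+\xi^2+\rho^2R^2+2\rho\sqrt{1-\rho^2}\,R\xi .$$
We bound $\log\varphi$ by a tangent at $V+\xi^2$ and average over the sign of $\xi$. Since $F(0)=\mathbb E\varphi(V+\xi^2)$, this gives
$$F(\omega)-F(0)\le\mathbb E\Big[\varphi(V+\xi^2)\Big(e^{\theta\rho^2R^2}\cosh(2\theta\rho R\xi)-1\Big)\Big].$$

We now use three elementary bounds:

- $e^x\cosh x'-1\le(x+x'^2)e^{x+|x'|}$ for $x\ge0$;
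- $2\rho R|\xi|\le\rho^2R^2+\xi^2$;
- $\varphi(V+\xi^2)\le\varphi(V)e^{\theta\xi^2}$.

Integrating out $V$ and $\xi$, and using $\mathbb E\varphi(V)\le F(0)$, we get
$$F(\omega)-F(0)\le CF(0)\,\mathbb E\big[\theta\rho^2R^2e^{2\theta\rho^2R^2}\big].$$
By Lemma A.1(1), independence of $\rho$ and $R$, and $\omega\ge1/k$, we have $\|\rho^2R^2\|_{L^2}\le C\omega h$ and $\mathbb Ee^{4\theta\rho^2R^2}\le2e^{8\theta\omega h}$. Cauchy–Schwarz then gives
$$F(\omega)-F(0)\le CF(0)\,\theta\omega h\,e^{4\theta\omega h}\le\omega\,\ell^{-t^2+0.8t\gamma+o(1)} .$$
The claim follows because $t^2-(t-\gamma')^2=\gamma'(2t-\gamma')\ge0.9t\gamma$. ∎

**Proof of the upper bound.** *Scan.* By Lemma D.1, the mean score of a support is $F(0)+\delta$, where
$$F(0)=\ell^{-t^2+o(1)},\qquad\delta=\frac{F(1)-F(0)}\ell=\ell^{-1-(t-\gamma)^2+o(1)} .$$
The overlaps $\omega$ of any candidate with the $\ell$ supports sum to at most $1$. By Lemma D.2, a far set has mean score at most $F(0)+\ell^{-1-(t-\gamma')^2+o(1)}$, which is eventually at most $F(0)+\delta/2$.

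Since $0\le\varphi\le1$, the variance is at most $F(0)+\delta$ for supports and for far sets. Apply Lemma A.3 with $N=d^k$ and $\epsilon=\delta/5$. By (D.1), the hypothesis of Lemma B.1 holds after $k\ell^{1+\mathcal E(\gamma^2)+o(1)}\log d$ tasks.

*Refinement.* Apply Lemma D.1 with $f=ku_j^2$. The mean of $\varphi(Q_{T_g})w'_j$ is
$$\ge\frac mk\,\ell^{-1-(t-\gamma')^2+o(1)}\ \text{ for }j\in S_g,\qquad\le\frac mk\,\ell^{-1-(t-\eta\gamma)^2+o(1)}\ \text{ for }j\notin S_g .$$
The second quantity is negligible compared with the first. Lemma D.1 with $f=\mathbb E[w_j'^2\mid\beta]$ bounds the second moment by
$$\ell^{-1-(t-\gamma)^2+o(1)}+\ell^{-(t-\eta\gamma)^2+o(1)} .$$
By Lemma A.3, (D.1) and $k^2/m^2\le k$, refinement takes at most $k\ell^{1+\mathcal E(\gamma^2)+O(\eta)+o(1)}\log d$ tasks. Since $\eta$ is arbitrary and $\mathcal E$ is continuous, the theorem follows. ∎

## E Spectral Analysis (Proof of Theorem 4.1)

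We find $U$ by Lemma A.4 and restrict all vectors to it. Put $D=k\ell$, so that $n_0\ge C_2(D+m^2)D^2/m^4$. By (A.2), $M=ak\Pi+bI$, where $\Pi$ projects onto the span of the vectors $\mathbf 1_{S_g}$. The eigengap is $ak\ge cm^2/D$.

For a unit vector $\alpha$, the average of $\|\alpha\|_g^2$ over $g$ is at most $1+m^2/D$. Hence (A.1) gives
$$\mathbb E[\langle\alpha,w\rangle^2w_j'^2]\le C(1+m^2/D).\tag{E.1}$$

**Lemma E.1 (Operator norm).** *The average $\hat M$ of $ww'^\top$ over $n$ tasks satisfies*
$$\mathbb E\|\hat M-M\|_{\rm op}\le C\sqrt{\frac{(D+m^2)\log D}n}+\frac{CD\log D}n .$$

*Proof.* We use Theorem I of Tropp (2016). For independent centered $D\times D$ matrices $A_i$, it gives
$$\mathbb E\Big\|\sum_iA_i\Big\|_{\rm op}\le C\sqrt{v\log D}+C\log D\,\big(\mathbb E\max_i\|A_i\|_{\rm op}^2\big)^{1/2},$$
where $v$ is the larger of $\|\sum_i\mathbb EA_iA_i^\top\|_{\rm op}$ and $\|\sum_i\mathbb EA_i^\top A_i\|_{\rm op}$. Let the $A_i$ be copies of $ww'^\top-M$. Summing (E.1) over $j$ gives $v\le Cn(D+m^2)$.

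To bound the maximum, write $z=Ru+\zeta$, where $\zeta$ is conditionally Gaussian with covariance at most $I$. We combine three facts:

- By Gaussian concentration, $\|\zeta\|_4\le CD^{1/4}$ except with probability $e^{-c\sqrt D}$.
- Except with probability $Ce^{-ck}$, we have $R\le2\sqrt k$ and $\|\beta\|\ge\sqrt k/2$, so that $\|Ru\|_4\le4\|\beta\|_4$.
- The eighth central moment of $\sum_j\beta_j^4$ is at most $Ck^4$. Hence $\|\beta\|_4^4\le CD$ except with probability $CD^{-4}$.

Since $\|w\|^2\le D+\|z\|_4^4$ and $k\ge C_0\log\ell$, we obtain $\mathbb P(\|w\|^2>CD)\le CD^{-4}$. Each $w_j$ has bounded moments by Lemma A.1, so $\mathbb E\|w\|^8\le CD^4$.

Splitting according to whether $\|w\|^2$ and $\|w'\|^2$ are at most $CD$, and applying Cauchy–Schwarz, gives $\mathbb E\max_i\|A_i\|_{\rm op}^2\le C(D^2+n)$. The resulting term $\log(D)/\sqrt n$ is absorbed by the first term of the lemma. ∎

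**Proof of Theorem 4.1.** With $n\ge n_0\log D$, the bound in Lemma E.1 is at most $Cak/\sqrt{C_2}$. For large $C_2$, Markov's inequality gives $\|\hat M-M\|_{\rm op}\le ak/20$ with probability at least $0.99$. The Davis–Kahan theorem then gives $\|\hat\Pi-\Pi\|_{\rm op}\le0.1$. Condition on such a $\hat\Pi$.

For $i\in S_g$ and $j\in S_{g'}$,
$$\hat\Pi M(e_i-e_j)=a\hat\Pi(\mathbf 1_{S_g}-\mathbf 1_{S_{g'}})+b\hat\Pi(e_i-e_j).$$
If $g=g'$, its norm is at most $\sqrt2\,b\le0.1a\sqrt k$. Otherwise, its norm is at least $0.9a\sqrt{2k}-\sqrt2\,b\ge a\sqrt k$.

Now let $\hat M$ come from a fresh batch of $n_0$ tasks. Summing (E.1) over an orthonormal basis of the range of $\hat\Pi$ gives
$$\mathbb E\|\hat\Pi(\hat M-M)e_j\|^2\le\frac{C\ell(1+m^2/D)}{n_0}\le\frac C{C_2}\,a^2k .$$
Each computed distance is therefore within $0.1a\sqrt k$ of $\|\hat\Pi M(e_i-e_j)\|$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, all median distances have this accuracy with probability at least $0.99$. In that case, each feature is strictly closer to the members of its own support than to any other feature. ∎

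## F Overlap Analysis (Proof of Theorem 5.1)

Constants in this appendix depend on $\ell$. For a family $\mathcal S$, let $\pi_{\mathcal S}(J)$ be the number of its members that contain $J$. The following fact is due to Frankl and Pach (1983). We include its short proof.

**Lemma F.1 (Identifiability).** *Let $\mathcal S$ and $\mathcal S'$ each consist of $\ell<2^q$ sets of size $k\ge q$. If $\pi_{\mathcal S}(J)=\pi_{\mathcal S'}(J)$ for all $|J|=q$, then $\mathcal S=\mathcal S'$.*

*Proof.* The identity $\sum_{j\notin J}\pi_{\mathcal S}(J\cup\{j\})=(k-|J|)\pi_{\mathcal S}(J)$ extends the agreement to all $|J|\le q$. Identify sets with points of $\{0,1\}^d$. Then $f=\mathbf 1_{\mathcal S}-\mathbf 1_{\mathcal S'}$ is orthogonal to all polynomials of degree at most $q$.

We show by induction that a nonzero function with this property is nonzero on at least $2^{q+1}$ points. For $q=0$, this holds because its values sum to zero. For $q\ge1$, choose a coordinate $x_j$ that is not constant on these points. The functions $fx_j$ and $f(1-x_j)$ are nonzero, have disjoint supports, and are orthogonal to all polynomials of degree at most $q-1$. This completes the induction.

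Our $f$ is nonzero on at most $2\ell<2^{q+1}$ points, so $f=0$. ∎

**Proof of the upper bound.** By Lemma A.4, we may restrict attention to $k\ell$ features containing $U$. Split each task into $q$ blocks of $h=\lfloor m/q\rfloor\ge2$ rows, with statistics $w^{(1)},\dots,w^{(q)}$.

For $J=\{j_1<\dots<j_q\}$, Lemma A.2 and Hölder's inequality show that $\prod_iw^{(i)}_{j_i}$ has variance at most $C$. Its mean is $\lambda\pi_{\mathcal S}(J)$, where
$$\lambda=(h-1)^q\mu_q/\ell\ge c(m/k)^q .$$
By Lemma A.3, $C(k/m)^{2q}\log k$ tasks estimate all these means within $\epsilon=\lambda/(5\ell)$. Return a family $\mathcal S'$ for which some multiple $\lambda'\pi_{\mathcal S'}$ best fits the estimates in the maximum norm. Then $\|\lambda\pi_{\mathcal S}-\lambda'\pi_{\mathcal S'}\|_\infty\le2\epsilon$. For any sets $J,J'$ of size $q$, this implies
$$\lambda\,\big|\pi_{\mathcal S}(J)\pi_{\mathcal S'}(J')-\pi_{\mathcal S}(J')\pi_{\mathcal S'}(J)\big|\le4\epsilon\ell<\lambda .$$
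The expression inside the absolute value is an integer, so it vanishes. The two count vectors are therefore proportional. Both sum to $\ell\binom kq$, so they are equal, and Lemma F.1 gives $\mathcal S'=\mathcal S$. ∎

**Proof of the lower bound.** The term $k^2m^{-2}\log d$ follows from Theorem 3.1. It dominates the other term, up to a constant, when $m>c_1k$. So assume $m\le c_1k$.

Fix a set $A$ of size $k-q$ and distinct features $j_{i,0},j_{i,1}\notin A$ for $i\le q$. For $t\in\{0,1\}^q$, put
$$S(t)=A\cup\{j_{1,t_1},\dots,j_{q,t_q}\}.$$
Let $\mathcal S$ contain the sets $S(t)$ with $|t|$ even, and let $\mathcal S'$ contain those with $|t|$ odd. Each family has $2^{q-1}\le\ell$ members. Complete both to size $\ell$ with the same additional sets on unused features.

In the notation of Lemma C.1, $P_X-P'_X=\Delta/\ell$, where
$$G_0=G_{S(0)},\qquad H_i=\big(X_{j_{i,1}}X_{j_{i,1}}^\top-X_{j_{i,0}}X_{j_{i,0}}^\top\big)/k .$$
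Also $P_X\ge p_{G_0}/\ell$. For regular $X$, each $G(t)-G_0$ has rank at most $2q$ and operator norm at most $0.2$. Lemma C.1 with $G_*=G_0$ therefore gives
$$\mathrm{KL}(P'_X\|P_X)\le C\prod_{i\le q}\|H_i\|_F^2 .$$
The factors are independent, and each has mean at most $C(m/k)^2$. The contribution (C.2) of irregular designs is at most $k^{-2q}$ for $k\ge k_0(\ell)$. The one-task divergence is thus at most $C(m/k)^{2q}$.

An estimator that succeeds with probability $0.9$ on both families forces the $n$-task laws to be at total variation distance at least $0.8$. By Pinsker's inequality, $n\ge c(k/m)^{2q}$. ∎
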